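\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\opL}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\flip}{\mathcal{S}}
\newcommand{\st}{\rho_\infty}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title[Bouncy particle sampler with noisy gradients]{On dimension-free $L^2$-convergence of the bouncy particle sampler with noisy gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The bouncy particle sampler remains exact when the gradient of the potential is replaced by an unbiased estimate. We ask which estimate gives the fastest convergence, and find that it is not the gradient itself. Adding Gaussian noise of an explicit size raises the $L^2$ rate from $\sqrt{m/d}$ to the optimal order $\sqrt m$, for every log-concave target on $\RR^d$ with Poincar\'e constant $m$ and with no upper bound on the Hessian. The same rate is reached by a deterministic splitting of the gradient into two fields. It also survives stochastic gradients of variance up to $dm$ in every direction.
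\end{abstract}
\maketitle

\section{Introduction}

Piecewise deterministic Markov processes (PDMPs) sample from a probability measure $\mathrm{d}\mu_U\propto e^{-U}\ud x$ on $\RR^d$ by moving a particle deterministically between random changes of its velocity. In randomized Hamiltonian Monte Carlo (RHMC) \cite{BS}, the particle follows Newton's equation, which has to be discretized. In the zigzag process (ZZ) \cite{BFR} and the bouncy particle sampler (BPS) \cite{PW,BVD}, it moves on straight lines and feels the potential only through reflections of its velocity.

Lu and Wang \cite{LW} estimated the $L^2$ convergence rates of all three. For convex $U$ with Poincar\'e constant $m$, they obtained $\sqrt m$ for RHMC, $\sqrt{m/d}$ for BPS, and $m/\sqrt L$ for ZZ when $\nabla^2U\le LI$. They left open whether BPS can have a dimension-free rate.

The two straight-line samplers belong to a larger family. A \emph{splitting} of $\nabla U$ is a random vector $F$, whose law depends measurably on $x$, such that $\EE_xF=\nabla U(x)$ and $\EE_x|F|$ is locally bounded. It defines a PDMP with generator
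\begin{equation}\label{eqn:L}
 \opL f=v\cdot\nabla_xf+\EE_x\bigl[(v\cdot F)_+(\B_Ff-f)\bigr]+\gamma(\Pi_vf-f).
\end{equation}
Here $\gamma$ is the refreshment rate, $\Pi_v$ integrates out $v$ against the standard Gaussian measure $\kappa$, and
\[
 \B_Ff(x,v)=f\bigl(x,v-2(v\cdot n)n\bigr),\qquad n=F/|F|,
\]
with $n=0$ if $F=0$. Every splitting leaves $\st=\mu_U\otimes\kappa$ invariant. The usual examples are the following.
\begin{itemize}
\item If $\nabla U=F_1+\dots+F_K$, take $F=KF_k$ with $k$ uniform. This is the family of \cite{ADNR,LW} without a force term. ZZ corresponds to $F_k=\partial_{x_k}U\,e_k$.
\item The choice $F=\nabla U$, that is $K=1$, gives BPS.
\item A minibatch estimate of $\nabla U$ gives BPS with subsampling \cite{BVD,PGCP}.
\end{itemize}

We ask which splitting is best. In particular, is the loss against RHMC inherent in straight lines and reflections, or is it a defect of the two standard splittings? As in \cite{LW}, we measure convergence of the semigroup $P_t$ by the rate $\nu$ in
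\begin{equation}\label{eqn:decay}
 \norm{P_tf}_{L^2(\st)}\le C_0e^{-\nu t}\norm{f}_{L^2(\st)}\qquad\text{for all }t\ge0\text{ and all }f\text{ with }\int f\ud\st=0,
\end{equation}
where $C_0$ is a universal constant.

We show that the loss can be removed entirely. Let $G$ be the gradient, or any unbiased estimate of it. For a parameter $\eta>0$, the \emph{noisy BPS} is the process \eqref{eqn:L} with
\begin{equation}\label{eqn:noise}
 F=G+\sqrt{\eta\,(|G|+d\eta)}\;Z,\qquad Z\sim N(0,I)\text{ independent of }G.
\end{equation}
With $G=\nabla U$ and $\eta=\gamma$, it satisfies the estimate that \cite{LW} proves for RHMC.

Gradient noise is usually regarded as the price of subsampling, and for ZZ superfluous flips can only increase asymptotic variances \cite{AL}. Pakman et al.\ \cite{PGCP} observed that noise can stand in for refreshment in BPS. Closest in spirit to \eqref{eqn:noise} are the forward event-chain method \cite{MDS}, which resamples the velocity along the gradient at each event, and the processes of \cite{MRZ}, which approach Hamiltonian dynamics through small velocity jumps. Both replace the reflections by other kernels. The analysis of \cite{LW} is extended to general jump kernels in \cite{EGHLM}.

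For BPS and ZZ themselves, recent work concerns entropy and R\'enyi divergences \cite{MW,LL1,LL2}. There too, the bounds for BPS depend on $d$ and those for ZZ depend on $L$. The latter dependence is sharp up to a logarithm \cite[Appendix B]{LL2}. To our knowledge, no process of the form \eqref{eqn:L} was known to reach the rate $\sqrt m$ on general log-concave targets.

\subsection*{Notations}
We write $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ for the norm and inner product of $L^2(\st)$, also for vector and matrix fields. For matrices, $|A|$ is the Hilbert--Schmidt norm and $A:A'$ is the corresponding inner product. The adjoint of $\nabla$ in $L^2(\mu_U)$ is $\nabla^*\phi=\nabla U\cdot\phi-\operatorname{div}\phi$. The letters $C,c$ denote positive universal constants that may change from line to line. We set $0/0=0$ and
\[
 \Lambda=\int\EE_x|F|\ud\mu_U .
\]
The stationary process makes $\Lambda/\sqrt{2\pi}$ bounces per unit time on average.

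\subsection{Assumptions and Main Results}
We take $d\ge2$, since in dimension one the BPS and RHMC estimates of \cite{LW} coincide.

\begin{assumption}\label{ass:poincare}
There is $m>0$ such that $m\operatorname{Var}_{\mu_U}(u)\le\norm{\nabla u}^2$ for all $u\in C_c^\infty(\RR^d)$.
\end{assumption}

\begin{assumption}\label{ass:hess}
The potential $U$ is $C^2$, and $\nabla^2U\ge-R^2I$ for some $R\ge0$.
\end{assumption}

\begin{assumption}\label{ass:G}
The random vector $G$ is a splitting of $\nabla U$ with $\operatorname{Cov}_x(G)\le\sigma^2I$ for all $x$.
\end{assumption}

Convex potentials have $R=0$, and the exact gradient has $\sigma=0$. Note that $\sigma^2$ bounds the operator norm of the covariance, whose trace may be $d$ times larger. We write
\[
 \beta=\bigl(m+R^2+\sigma^2/d\bigr)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{ass:poincare}--\ref{ass:G}, for all $\gamma,\eta>0$ the noisy BPS satisfies \eqref{eqn:decay} with $C_0=e^{\pi/2}$ and
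\begin{equation}\label{eqn:rate}
 \nu=c\,m\Bigl(\gamma+\frac{\beta^2+\eta^2}{\gamma}+\frac{\beta^2}{\eta}\Bigr)^{-1}.
\end{equation}
In particular, if $\eta=\gamma$ or $\eta=\beta$, then
\begin{equation}\label{eqn:rate2}
 \nu\ge c\,\frac{m\gamma}{(\sqrt m+R+\sigma/\sqrt d+\gamma)^2}.
\end{equation}
Moreover, $\EE_x|F|\le\EE_x|G|+d\eta$.
\end{theorem}

For $\sigma=0$, \eqref{eqn:rate2} is the RHMC rate of \cite[Theorem 1]{LW}, for every $\gamma$. For convex $U$, the choice $\gamma=\eta=\sqrt m$ gives $\nu\ge c\sqrt m$, and this remains true as long as $\sigma^2\le dm$. The noise adds bounces, but the bound on their number per relaxation time improves as well; see Table~\ref{tab:rate}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{c|c|c|c}
 & rate $\nu$ & choice of $\gamma$ & bounces in time $1/\nu$\\ \hline\hline
RHMC \cite{LW} & $\sqrt m$ & $\sqrt m$ & not applicable\\ \hline
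ZZ \cite{LW} & $m/\sqrt L$ & $\sqrt L$ & $dL/m$\\ \hline
BPS \cite{LW} & $\sqrt{m/d}$ & $\sqrt{dm}$ & $d\sqrt{L/m}$\\ \hline
noisy BPS, $\eta=\gamma$ & $\sqrt m$ & $\sqrt m$ & $d+\sqrt{dL/m}$
\end{tabular}
\medskip
\caption{Bounds up to universal constants, for exact gradients and $0\le\nabla^2U\le LI$. The last column uses $\norm{\partial_{x_k}U}^2\le L$.}
\label{tab:rate}
\end{table}

Randomness in the splitting is not essential. Within the finite family of \cite{ADNR,LW}, it is enough to pass from one field to two.

\begin{theorem}\label{thm:two}
Under Assumptions \ref{ass:poincare} and \ref{ass:hess}, there is $Y\in C^\infty(\RR^d;\RR^d)$ such that, for every $\gamma>0$, the PDMP with the two fields
\[
 F_1=\tfrac12(\nabla U+Y),\qquad F_2=\tfrac12(\nabla U-Y)
\]
satisfies \eqref{eqn:decay} with $C_0=e^{\pi/2}$ and $\nu\ge c\,m\gamma/(\sqrt m+R+\gamma)^2$.
\end{theorem}

The field $Y$ oscillates rapidly, at a frequency that comes from a compactness argument and is not explicit.

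The next statement shows that these results cannot be improved. Its first part is the bound of Eberle and L\"orler for lifts \cite{EL}.

\begin{proposition}\label{prop:upper}
Suppose that \eqref{eqn:decay} holds for some splitting and some $\gamma$. If $m$ is the best constant in Assumption~\ref{ass:poincare}, then $\nu\le2\log(2C_0)\sqrt m$. If $\mu_U$ is Gaussian, then also $\nu\le4\log(2C_0)\Lambda/d$.
\end{proposition}

Thus, for every convex $U$, no splitting is faster than \eqref{eqn:noise} by more than a universal factor. For $U=m|x|^2/2$, BPS has $\Lambda\le\sqrt{dm}$, so its rate is at most $C\sqrt{m/d}$, as the scaling limits in \cite{BKR} suggest. The question left open in \cite{LW} therefore has a negative answer for one field and a positive answer for two. On this target, any splitting with rate of order $\sqrt m$ must be larger than the gradient by a factor of order $\sqrt d$, as \eqref{eqn:noise} is.

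Finally, we record what Theorem~\ref{thm:main} gives when only stochastic gradients are available.

\begin{corollary}\label{cor:cost}
Let Assumption~\ref{ass:poincare} hold and let $0\le\nabla^2U\le LI$. Suppose that
\[
 \EE_x\,e^{u\cdot(G-\nabla U(x))}\le e^{\sigma^2|u|^2/2}\qquad\text{for all }x,u\in\RR^d.
\]
Put $N=d+\sigma^2/m$ and $\mathcal N=N+\sqrt{NL/m}$, and let $\varepsilon\in(0,1)$. From an initial position with law at most $W\mu_U$, one can sample $\mu_U$ to total variation error $\varepsilon$ using on average at most $C\mathcal N\log^{5/2}(CW\mathcal N/\varepsilon)$ draws of $G$.
\end{corollary}

The earlier high-accuracy bounds that we know of, such as \cite{CCDR}, measure the noise by its Euclidean norm, whose square is of order $d\sigma^2$ for isotropic noise. Corollary~\ref{cor:cost} involves only $\sigma^2$, and we show after its proof that the term $\sigma^2/m$ is necessary. We make no such claim for exact gradients, where other methods need fewer evaluations; see for instance \cite{CCLZ}.

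\smallskip

Let us describe the strategy. As in \cite{DMS,LW}, we test the equation against $v\cdot\phi(x)$. For BPS this produces the term $(\nabla U\cdot\phi)\bigl((v\cdot n)^2-1\bigr)$, and $\norm{\nabla U\cdot\phi}$ carries a factor $\sqrt d$. An exact bounce conserves $(v\cdot n)^2$, so only refreshment can damp this term.

A noisy bounce also exchanges kinetic energy between the gradient direction and the other $d-1$ directions. With the variance in \eqref{eqn:noise}, the exchange has total rate of order $d\eta$, while each of the other directions feels a friction of order $\eta$ only. This lets us replace $(v\cdot n)^2$ by $|v|^2/d$, whose fluctuations are smaller by the factor $\sqrt d$. The replacement is paid for by the dissipation of the bounces, which is dropped in the energy estimate of \cite{LW}.

\section{Proofs}

The dissipation of \eqref{eqn:L} is
\[
 \D(f)=\gamma\norm{f-\Pi_vf}^2+\frac14\int\EE_x\bigl[|v\cdot F|\,|f-\B_Ff|^2\bigr]\ud\st .
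\]
Theorem~\ref{thm:main} will follow from a Poincar\'e-type inequality.

\begin{theorem}\label{thm:poincare}
Under Assumptions \ref{ass:poincare}--\ref{ass:G}, let $\opL$ be the generator of the noisy BPS. Every $f\in D(\opL)$ with mean zero satisfies
\begin{equation}\label{eqn:poincare}
 \norm f\le\tau\norm{\opL f}+\sqrt{\tau\,\D(f)},\qquad
 \tau=\frac Cm\Bigl(\gamma+\frac{\beta^2+\eta^2}{\gamma}+\frac{\beta^2}{\eta}\Bigr).
\end{equation}
\end{theorem}

We begin with three lemmas. The first collects standard properties of the generator. Let $\flip f(x,v)=f(x,-v)$.

\begin{lemma}\label{lem:gen}
For every splitting and every $\gamma\ge0$, $P_t$ is a strongly continuous contraction semigroup on $L^2(\st)$ that preserves the mean. Its generator has the following properties.
\begin{enumerate}
\item We have $\opL^*=\flip\opL\flip$. A function $h\in C^1\cap L^2(\st)$ belongs to $D(\opL^*)$, with
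\begin{equation}\label{eqn:adj}
 \opL^*h=-v\cdot\nabla_xh+\EE_x\bigl[(-v\cdot F)_+(\B_Fh-h)\bigr]+\gamma(\Pi_vh-h),
\end{equation}
whenever the right-hand side is in $L^2(\st)$.
\item For $f\in D(\opL)$, formula \eqref{eqn:L} holds in the sense of distributions, and $\D(f)\le-\operatorname{Re}\ip{\opL f}{f}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Refreshment is a bounded, symmetric, nonpositive perturbation that commutes with $\flip$, so we may take $\gamma=0$. Let $\mathcal C$ be the space of compactly supported $f\in L^2$ with $v\cdot\nabla_xf\in L^2$.

The speed is conserved. Hence, for $f\in\mathcal C$ and bounded times, $P_tf$ is supported in a fixed compact set, and it does not change if the bounces are switched off for large $|x|$ and large $|v|$. After this cut-off, the bounce operator is a bounded perturbation of free transport on $L^2(\mathrm dx\ud v)$. It follows that $P_t\mathcal C\subset\mathcal C$, and that $\partial_tP_tf$ is given by \eqref{eqn:L} applied to $P_tf$.

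The reflection preserves $\kappa$ and reverses $v\cdot F$, and
\[
 \EE_x\bigl[(v\cdot F)_+-(-v\cdot F)_+\bigr]=v\cdot\nabla U .
\]
Integration by parts therefore shows that $\ip{\opL f}{h}$ is the pairing of $f$ with the right-hand side of \eqref{eqn:adj}, for $f\in\mathcal C$ and $h$ in $\mathcal C$ or $C^1$. The choice $h=1$ gives conservation of the mean, and $h=f$ gives $\operatorname{Re}\ip{\opL f}f=-\D(f)$.

So $P_t$ is a contraction semigroup, and the dense invariant space $\mathcal C$ is a core. The assertions extend from the core by closure and Fatou's lemma. The inclusion $\flip\opL\flip\subset\opL^*$ is an equality because both operators are generators.
\end{proof}

The second lemma says which terms the bounces control. It is an $H^{-1}$ estimate in the spirit of \cite{KV}.

\begin{lemma}\label{lem:odd}
Let $q(x,v)$ be a real random function, defined jointly with $F$, such that $\B_Fq=-q$ and $\EE_x\norm{q}_{L^2(\kappa)}<\infty$. Suppose that $\EE_xq\in L^2(\st)$. Then for $f\in D(\opL)$,
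\[
 |\ip f{\EE_xq}|^2\le\D(f)\int\EE_x\frac{q^2}{|v\cdot F|}\ud\st .
\]
\end{lemma}

\begin{proof}
For fixed $x$ and $F$, the symmetry of $\B_F$ in $L^2(\kappa)$ gives $\int fq\ud\kappa=\frac12\int(f-\B_Ff)q\ud\kappa$. Integrate over $F$ and $x$, and apply the Cauchy--Schwarz inequality with weight $|v\cdot F|$.
\end{proof}

The third lemma provides the test functions. Its estimates are the stationary form of those in \cite{LW}. Let
\[
 \Phi=\bigl\{\nabla u:\ u\in C_c^\infty(\RR^d),\ \norm{\nabla^*\nabla u}\le1\bigr\}.
\]

\begin{lemma}\label{lem:test}
If $f\in L^2(\st)$ is real with mean zero, then $\norm{\Pi_vf}=\sup_{\phi\in\Phi}\ip f{\nabla^*\phi}$. Every $\phi\in\Phi$ satisfies
\begin{equation}\label{eqn:test}
 \norm\phi^2\le\frac1m,\qquad\norm{\nabla\phi}^2\le\frac{\beta^2}m,\qquad
 \norm{\nabla U\cdot\phi}^2\le\int\EE_x(G\cdot\phi)^2\ud\mu_U\le\frac{4d\beta^2}m .
\end{equation}
\end{lemma}

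\begin{proof}
The operator $\nabla^*\nabla$ is essentially self-adjoint on $C_c^\infty(\RR^d)\subset L^2(\mu_U)$ \cite{Wie}, and its kernel consists of the constants. So $\nabla^*\nabla C_c^\infty$ is dense among functions of mean zero, which proves the first claim.

Let $\phi=\nabla u\in\Phi$. Then $\norm\phi^2=\ip{u-\int u\ud\mu_U}{\nabla^*\phi}\le m^{-1/2}\norm\phi$. Bochner's formula gives
\[
 \norm{\nabla\phi}^2=\norm{\nabla^*\phi}^2-\ip\phi{\nabla^2U\phi}\le1+R^2/m .
\]
Since $\nabla U\cdot\phi=\nabla^*\phi+\operatorname{div}\phi$ and $|\operatorname{div}\phi|\le\sqrt d\,|\nabla\phi|$, we get $\norm{\nabla U\cdot\phi}^2\le4d(1+R^2/m)$. Finally,
\[
 (\nabla U\cdot\phi)^2\le\EE_x(G\cdot\phi)^2\le(\nabla U\cdot\phi)^2+\sigma^2|\phi|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
By Minkowski's inequality it suffices to treat real $f$. The first part of the argument is valid for any splitting.

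Let $\phi\in\Phi$. Since $(\B_F-1)(v\cdot\phi)=-2(v\cdot n)(n\cdot\phi)$ and $2(-y)_+=|y|-y$, formula \eqref{eqn:adj} gives
\begin{equation}\label{eqn:Lphi}
 \opL^*(v\cdot\phi)=-(v\otimes v):\nabla\phi-\gamma\,v\cdot\phi
 +\EE_x\Bigl[(F\cdot\phi)\bigl((v\cdot n)^2-|v\cdot n|(v\cdot n)\bigr)\Bigr].
\end{equation}
Let $b$ be a random vector orthogonal to $n$, to be chosen below, and define
\begin{align}
 M(\phi)&=\EE_x\bigl[(F\cdot\phi)\,n\otimes n-n\otimes b\bigr],\qquad
 \Gamma(\phi)=\EE_x\frac{|b|^2+2(F\cdot\phi)^2}{|F|},\label{eqn:MG}\\
 q&=(v\cdot n)\bigl(v\cdot b-(F\cdot\phi)|v\cdot n|\bigr).\notag
\end{align}
For our choices of $b$, the function $\Gamma(\phi)$ is bounded with compact support. By the Cauchy--Schwarz inequality, so is $\EE_x|b|$.

As $b\perp n$, we have $\B_Fq=-q$ and $\operatorname{tr}(M(\phi)-\nabla\phi)=\nabla^*\phi$. Adding and subtracting $\EE_x[(v\cdot n)(v\cdot b)]$ in \eqref{eqn:Lphi}, we find
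\begin{equation}\label{eqn:decomp}
 \opL^*(v\cdot\phi)=\nabla^*\phi+(v\otimes v-I):\bigl(M(\phi)-\nabla\phi\bigr)-\gamma\,v\cdot\phi+\EE_xq .
\end{equation}
Under $\kappa$, the variables $v\cdot n$ and $v\cdot b$ are independent centered Gaussians. Hence
\[
 \int\frac{q^2}{|v\cdot F|}\ud\kappa=\sqrt{\frac2\pi}\;\frac{|b|^2+2(F\cdot\phi)^2}{|F|}.
\]
Put $\Theta_f=\int(v\otimes v-I)f\ud\kappa$. For any matrix $A$, the variable $(v\otimes v-I):A$ is centered with variance at most $2|A|^2$. Thus $\norm{\Theta_f}\le\sqrt2\norm{f-\Pi_vf}$. We pair \eqref{eqn:decomp} with $f$ and use Lemmas \ref{lem:odd} and \ref{lem:test} to get
\begin{multline}\label{eqn:general}
 \ip f{\nabla^*\phi}\le\frac{\norm{\opL f}}{\sqrt m}+\frac{\gamma+\sqrt2\,\beta}{\sqrt m}\norm{f-\Pi_vf}\\
 +|\ip{\Theta_f}{M(\phi)}|+\Bigl(\D(f)\int\Gamma(\phi)\ud\mu_U\Bigr)^{1/2}.
\end{multline}

The particular splitting \eqref{eqn:noise} enters only through the next lemma, which we prove in Section~\ref{sec:noise}.

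\begin{lemma}\label{lem:key}
For the splitting \eqref{eqn:noise} we have $\EE_x|F|\le\EE_x|G|+d\eta$. Moreover, $b$ can be chosen so that, at every $x$,
\begin{equation}\label{eqn:key}
 |M(\phi)|\le\frac{|\nabla U\cdot\phi|}{\sqrt d}+C\eta|\phi|,\qquad
 \Gamma(\phi)\le C\Bigl(\frac{\EE_x(G\cdot\phi)^2}{d\eta}+\eta|\phi|^2\Bigr).
\end{equation}
\end{lemma}

The factors of $d$ in \eqref{eqn:key} cancel the one in \eqref{eqn:test}:
\begin{equation}\label{eqn:cancel}
 \norm{M(\phi)}\le C\,\frac{\beta+\eta}{\sqrt m},\qquad
 \int\Gamma(\phi)\ud\mu_U\le\frac Cm\Bigl(\frac{\beta^2}\eta+\eta\Bigr).
\end{equation}
Insert these bounds in \eqref{eqn:general} and take the supremum over $\phi$. Using $\norm f\le\norm{\Pi_vf}+\norm{f-\Pi_vf}$, $\gamma\norm{f-\Pi_vf}^2\le\D(f)$ and $\sqrt m\le\beta$, we obtain
\[
 \norm f\le\frac{\norm{\opL f}}{\sqrt m}+\frac C{\sqrt m}\Bigl(\frac{(\gamma+\beta+\eta)^2}\gamma+\frac{\beta^2}\eta+\eta\Bigr)^{1/2}\D(f)^{1/2}.
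\]
This implies \eqref{eqn:poincare}, because $\eta\le\gamma+\eta^2/\gamma$ and $\sqrt m\le\gamma+\beta^2/\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the following result of Wei \cite[Theorem 1.3]{Wei}. If $\opL$ generates a strongly continuous contraction semigroup on a complex Hilbert space, then $\norm{e^{t\opL}}\le e^{\pi/2-t\Psi}$, where
\[
 \Psi=\inf\bigl\{\norm{(\opL-i\lambda)f}:\ f\in D(\opL),\ \norm f=1,\ \lambda\in\RR\bigr\}.
\]
We apply it on the space of mean-zero functions and show that $\Psi\ge1/(6\tau)$. We may take $C\ge1$ in \eqref{eqn:poincare}, so that $\tau\ge1/\gamma$.

Let $\norm f=1$ and $\delta=\norm{(\opL-i\lambda)f}$, and suppose that $\delta<1/(6\tau)$. Lemma~\ref{lem:gen} gives $\D(f)\le\delta$, so $\norm{f-\Pi_vf}^2\le\delta/\gamma\le1/4$. Therefore
\[
 \ip f{\flip f}\ge\norm{\Pi_vf}^2-\norm{f-\Pi_vf}^2\ge\tfrac12 .
\]
The number $\ip{\opL f}{\flip f}$ is real, because $\opL^*=\flip\opL\flip$. Taking the imaginary part of $\ip{(\opL-i\lambda)f}{\flip f}$ gives $|\lambda|\le2\delta$, and hence $\norm{\opL f}\le3\delta$. Now \eqref{eqn:poincare} yields
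\[
 1\le3\tau\delta+\sqrt{\tau\delta}<\tfrac12+\tfrac1{\sqrt6}<1,
\]
a contradiction. This proves \eqref{eqn:rate}. For $\eta\in\{\gamma,\beta\}$, the bracket in \eqref{eqn:rate} is at most $2(\beta+\gamma)^2/\gamma$, which gives \eqref{eqn:rate2}. The bound on $\EE_x|F|$ is part of Lemma~\ref{lem:key}.
\end{proof}

It remains to prove Lemma~\ref{lem:key} and the three other statements of the introduction.

\subsection{Gaussian noise}\label{sec:noise}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Fix $x$, condition on $G$, and let $\EE$ denote expectation over $Z$. Write
\[
 \ell=|G|+d\eta,\qquad s^2=\eta\ell,\qquad F=G+sZ,\qquad P=I-n\otimes n .
\]

We first show that $|F|$ is of order $\ell$. We have
\[
 \EE|F|^2=|G|^2+d\eta|G|+(d\eta)^2\in\bigl[\tfrac34\ell^2,\ell^2\bigr],
\]
which already gives the bound on $\EE_x|F|$. For $t>0$, the inequality $e^y\ge1+y$ and Bernoulli's inequality give, since $d\ge2$,
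\[
 \EE e^{-t|F|^2}=(1+2ts^2)^{-d/2}\exp\Bigl(-\frac{t|G|^2}{1+2ts^2}\Bigr)\le\frac1{1+t(ds^2+|G|^2)}\le\frac1{1+\frac34t\ell^2}.
\]
Integrating against $t^{-1/4}\ud t$ over $(0,\infty)$, we obtain
\begin{equation}\label{eqn:neg}
 \bigl(\EE|F|^{-3/2}\bigr)^{2/3}\le C/\ell .
\end{equation}

Next we apply Gaussian integration by parts, $\EE[Z_kh(F)]=s\,\EE[\partial_kh(F)]$, twice. The functions $h$ below are homogeneous of degree $0$ or $1$ and smooth away from the origin. They lie in $W^{1,1}_{\rm loc}$ because $d\ge2$, so the formula applies.

The derivative of $n$ in the direction $\phi$ is $P\phi/|F|$. Hence
\begin{equation}\label{eqn:stein1}
 \EE\bigl[(F\cdot\phi)\,n\otimes n\bigr]=(G\cdot\phi)\,\EE[n\otimes n]+s^2\,\EE\frac{n\otimes P\phi+P\phi\otimes n}{|F|}.
\end{equation}
From $\sum_k\partial_kP_{jk}=-(d-1)n_j/|F|$ we get $\sum_k\partial_k(F_iP_{jk})=\delta_{ij}-d\,n_in_j$. Also $PG=-sPZ$, because $PF=0$. Hence
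\begin{equation}\label{eqn:stein2}
 \EE[F\otimes PG]=-s\,\EE[F\otimes PZ]=ds^2\Bigl(\EE[n\otimes n]-\frac Id\Bigr).
\end{equation}

We now choose
\begin{equation}\label{eqn:b}
 b=\frac{(G\cdot\phi)\,|F|}{ds^2}\,PG,
\end{equation}
which is orthogonal to $n$. By \eqref{eqn:stein1} and \eqref{eqn:stein2},
\[
 \EE\bigl[(F\cdot\phi)\,n\otimes n-n\otimes b\bigr]=\frac{G\cdot\phi}d\,I+s^2\,\EE\frac{n\otimes P\phi+P\phi\otimes n}{|F|}.
\]
By \eqref{eqn:neg}, the last term has norm at most $Cs^2|\phi|/\ell=C\eta|\phi|$. The first term on the right is linear in $G$, so its average over $G$ is $(\nabla U\cdot\phi)I/d$. Since $|I|=\sqrt d$, this proves the bound on $M(\phi)$.

For $\Gamma(\phi)$, we use $|PG|\le s|Z|$ and $\EE\bigl[|F||Z|^2\bigr]\le\ell\sqrt{d(d+2)}$ to get
\[
 \EE\frac{|b|^2}{|F|}\le\frac{(G\cdot\phi)^2}{d^2s^2}\,\EE\bigl[|F||Z|^2\bigr]\le\sqrt2\,\frac{(G\cdot\phi)^2}{d\eta}.
\]
H\"older's inequality, \eqref{eqn:neg} and $\ell\ge d\eta$ give
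\[
 \EE\frac{(F\cdot\phi)^2}{|F|}\le\frac C\ell\bigl(\EE(F\cdot\phi)^6\bigr)^{1/3}
 \le C\,\frac{(G\cdot\phi)^2+s^2|\phi|^2}\ell\le C\Bigl(\frac{(G\cdot\phi)^2}{d\eta}+\eta|\phi|^2\Bigr).
\]
Averaging over $G$ completes the proof.
\end{proof}

\subsection{Two deterministic fields}

We replace the noise by a rapid oscillation in $x$. The tool is the velocity averaging lemma of \cite{GLPS}: if $f$ and $v\cdot\nabla_xf$ range over bounded subsets of $L^2(\RR^d\times\{|v|\le r\})$ and $\psi$ is bounded, then the functions $\int_{|v|\le r}f\psi(v)\ud v$ range over a bounded subset of $H^{1/2}(\RR^d)$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take $G=\nabla U$ and $\eta=\beta$. Then $s(x)^2=\beta(|\nabla U(x)|+d\beta)$ is continuous and positive. For \emph{any} splitting $F$, define $b$ by \eqref{eqn:b} with this $G$ and $s$, and define $M,\Gamma$ by \eqref{eqn:MG}. Inequality \eqref{eqn:general} holds with these choices.

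The quantities averaged in \eqref{eqn:MG} are, respectively, linear and quadratic in $\phi$. Their coefficients are continuous in $(x,F)$, and in $F$ they are positively homogeneous of degree one and smooth away from the origin. In particular they are Lipschitz in $F$, locally uniformly in $x$.

The two fields in the statement correspond to the splitting $F=\nabla U\pm Y$ with a fair random sign. We construct $Y$ separately on the open unit cubes $Q_1,Q_2,\dots$ of the integer grid, with compact support in each. Fix $Q=Q_i$.

\emph{Step 1: the oscillating fields.} Choose a smooth $1$-periodic curve $z:\RR\to\RR^d$ such that the law of $z(\theta)$, for $\theta$ uniform on $[0,1]$, is close to $N(0,I)$ in the Wasserstein distance $W_1$. Such a curve is obtained by approximating in $L^1$ a measurable map that pushes Lebesgue measure on $[0,1]$ to $N(0,I)$.

Let $\bar M,\bar\Gamma$ be associated with the splitting $\nabla U\pm s\,z(\theta)$ on $Q$. By the Lipschitz property and Lemma~\ref{lem:key}, we can fix $z$ so that $\bar M,\bar\Gamma$ satisfy \eqref{eqn:key} on $Q$, with $C$ increased by one.

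Take uniformly bounded functions $s_j\in C_c^\infty(Q)$ converging pointwise to $s$ on $Q$, and put
\[
 Y_j(x)=s_j(x)\,z(jx_1).
\]
Let $M_j,\Gamma_j$ be associated with $\nabla U\pm Y_j$. By periodic averaging, their coefficients converge weakly-$*$ in $L^\infty(Q)$ to those of $\bar M,\bar\Gamma$. There is also a number $a_Q$ such that $|\nabla U|+|Y_j|\le a_Q$ on $Q$ for all $j$.

\emph{Step 2: compactness.} Let $\opL_0$ denote a generator \eqref{eqn:L} without its refreshment term. Let $\mathcal F$ be the set of all $f$ such that
\[
 f\in D(\opL_0),\qquad\norm f+m^{-1/2}\norm{\opL_0f}\le1,
\]
for at least one splitting with $\EE_x|F|\le a_Q$ on $Q$. By Lemma~\ref{lem:gen}, for each $r$ the functions $f$ and $v\cdot\nabla_xf$ are bounded in $L^2(Q\times\{|v|\le r\})$, uniformly over $\mathcal F$. The contribution of $\{|v|>r\}$ to $\Theta_f$ tends to zero in $L^2(Q)$ as $r\to\infty$, again uniformly. The averaging lemma, applied after a cut-off in $x$, shows that $\{\Theta_f:f\in\mathcal F\}$ is relatively compact in $L^2_{\rm loc}(Q)$. This set is also bounded in $L^2(Q)$.

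By \eqref{eqn:test} and Rellich's theorem, $\Phi$ is relatively compact in $L^2(Q)$. In particular, its elements have uniformly small $L^2$ norm near $\partial Q$. It follows that the products $\Theta_f\otimes\phi$ and $\phi\otimes\phi$ form relatively compact subsets of $L^1(Q)$.

Weak-$*$ convergence in $L^\infty(Q)$ is uniform on such sets. So we can fix $j$ such that, for all $f\in\mathcal F$ and $\phi\in\Phi$,
\begin{equation}\label{eqn:cube}
 \Bigl|\int_Q\Theta_f:\bigl(M_j(\phi)-\bar M(\phi)\bigr)\ud\mu_U\Bigr|\le2^{-i-1},\qquad
 \int_Q\bigl(\Gamma_j(\phi)-\bar\Gamma(\phi)\bigr)\ud\mu_U\le2^{-i}\frac\beta m .
\end{equation}
Set $Y=Y_j$ on $Q$, and $Y=0$ on its boundary. Doing this for every cube gives a smooth field that does not depend on $\gamma$.

\emph{Step 3: conclusion.} Now let $\opL,M,\Gamma$ be associated with $\nabla U\pm Y$. Sum \eqref{eqn:cube} over the cubes and use \eqref{eqn:cancel} for $\bar M,\bar\Gamma$. For $f\in D(\opL)$ and $\phi\in\Phi$, this gives $\int\Gamma(\phi)\ud\mu_U\le C\beta/m$ and
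\[
 |\ip{\Theta_f}{M(\phi)}|\le\frac{C\beta}{\sqrt m}\norm{f-\Pi_vf}+\frac12\Bigl(\norm f+\frac{\norm{\opL_0f}}{\sqrt m}\Bigr).
\]
Here $\norm{\opL_0f}\le\norm{\opL f}+\gamma\norm{f-\Pi_vf}$. For $f$ of mean zero, we insert these bounds in \eqref{eqn:general} and finish as in the proof of Theorem~\ref{thm:poincare}, absorbing the extra term $\frac12\norm f$ on the left. This proves \eqref{eqn:poincare} with $\eta=\beta$ and a larger universal constant. The proof of Theorem~\ref{thm:main} then applies without change.
\end{proof}

\subsection{Upper bounds on the rate}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
For $u\in C_c^\infty(\RR^d)$, the function $f=u-\int u\ud\mu_U$ satisfies $\opL f=v\cdot\nabla u$. Hence $\norm{P_tf}\ge\norm f-t\norm{\nabla u}$. Optimizing over $u$ gives $C_0e^{-\nu t}\ge1-t\sqrt m$, and we take $t=1/(2\sqrt m)$.

Now let $\mu_U$ be Gaussian, and assume without loss of generality that $\Lambda<\infty$. Let $f=U-\int U\ud\mu_U$, so that $\norm f^2=d/2$. By Lemma~\ref{lem:gen}, $f=\flip f$ lies in the domains of $\opL$ and $\opL^*$, and $\opL^*f=-\EE_x[v\cdot F]$. Lemma~\ref{lem:odd} with $q=v\cdot F$ gives
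\[
 \Bigl|\frac{\mathrm d}{\mathrm dt}\ip{P_tf}f\Bigr|\le\sqrt{\Lambda\,\D(P_tf)} .
\]
Since $\int_0^\infty\D(P_tf)\ud t\le\norm f^2/2$, the Cauchy--Schwarz inequality yields
\[
 \ip{P_tf}f\ge\norm f^2\bigl(1-\sqrt{\Lambda t/d}\bigr).
\]
Thus $C_0e^{-\nu t}\ge1/2$ at $t=d/(4\Lambda)$.
\end{proof}

\subsection{Stochastic gradients}

\begin{proof}[Proof of Corollary~\ref{cor:cost}]
The hypothesis on $G$ implies Assumption~\ref{ass:G}. Take $\gamma=\eta=\beta$, where now $\beta^2=mN/d$, and draw the initial velocity from $\kappa$. Let $p=\log(C_1W\mathcal N/\varepsilon)$ with a large universal constant $C_1$. Theorem~\ref{thm:main} also bounds the adjoint semigroup, so the law of the noisy BPS at time $T=Cp\beta/m$ is within $\varepsilon/2$ of $\st$ in total variation.

We simulate the process by thinning with a cap $\bar\Lambda$. At the times of a Poisson process of rate $\bar\Lambda$, draw $G$, form $F$ by \eqref{eqn:noise}, and bounce with probability $\min\{1,(v\cdot F)_+/\bar\Lambda\}$. This uses $\bar\Lambda T$ draws on average.

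The simulation can be coupled with the exact process until the latter makes an excess bounce, which has intensity $\EE_x(v\cdot F-\bar\Lambda)_+$. The law of the exact process stays below $W\st$. So the coupling fails with probability at most
\begin{equation}\label{eqn:fail}
 WT\int\EE_x(v\cdot F-\bar\Lambda)_+\ud\st .
\end{equation}

Integrating $e^{-U(x-u)}\ge e^{-U(x)+u\cdot\nabla U(x)-L|u|^2/2}$ over $x$ gives $\int e^{u\cdot\nabla U}\ud\mu_U\le e^{L|u|^2/2}$. In equilibrium, each coordinate of $G$ is therefore sub-Gaussian with variance proxy $L+\sigma^2$. Consequently $\ell=|G|+d\beta$ has $L^p$ norm at most $C\sqrt p\,\Lambda_0$, where
\[
 \Lambda_0=d\beta+\sqrt{d(L+\sigma^2)} .
\]
We have $|F|\le\ell(1+|Z|/\sqrt d)$, and $v\cdot F$ is $|F|$ times an independent standard Gaussian. So $v\cdot F$ has $L^p$ norm at most $C_2p^{3/2}\Lambda_0$, with $C_2$ universal.

Choose $\bar\Lambda=e^2C_2p^{3/2}\Lambda_0$. Since $\Lambda_0\beta/m\le2\mathcal N$, we have $\bar\Lambda T\le C\mathcal Np^{5/2}$, which is the claimed cost. From $(y-\bar\Lambda)_+\le\bar\Lambda|y/\bar\Lambda|^p$, the quantity \eqref{eqn:fail} is at most $W\bar\Lambda Te^{-2p}$. This is below $\varepsilon/2$ when $C_1$ is large.
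\end{proof}

To see that the term $\sigma^2/m$ is needed, take $U_\pm=\frac m2|x\mp m^{-1/2}e_1|^2$, and let $G$ be the gradient plus $N(0,\sigma^2I)$ noise. The two targets are at total variation distance between $2/3$ and $3/4$. The normalized minimum of their densities is therefore an initial law with $W\le4$ for both. Each draw of $G$ contributes relative entropy $2m/\sigma^2$ between the two cases. By Pinsker's inequality, any algorithm with error $1/10$ in both cases needs at least $c\sigma^2/m$ draws on average.

\end{document}
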